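\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\A{{\bf A}} \def\I{{\bf I}} \def\S{{\bf S}} \def\U{{\bf U}}
\def\W{{\bf W}} \def\X{{\bf X}} \def\Z{{\bf Z}}
\def\e{{\bf e}} \def\f{{\bf f}} \def\g{{\bf g}} \def\m{{\bf m}}
\def\r{{\bf r}} \def\u{{\bf u}} \def\v{{\bf v}} \def\w{{\bf w}}
\def\x{{\bf x}} \def\y{{\bf y}} \def\0{{\bf 0}} \def\1{{\bf 1}}
\def\OM{{\mathcal O}} \def\RB{{\mathbb R}}
\def\EB{{\mathbb E}} \def\PB{{\mathbb P}}
\def\bet{\boldsymbol{\beta}} \def\lsr{\textrm{lsr}}

\begin{document}
\mainmatter

\title{The Exact Worst-Case Failure Probability of Random Sampling Based $\ell_2$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Exact Failure Probability of Sampling Based $\ell_2$ Regression}
\institute{}
\maketitle

\begin{abstract}
A least squares regression problem with $d$ unknowns can be solved to $1+\epsilon$ accuracy
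from $c=\OM(d\log d+d\epsilon^{-1})$ rows sampled by leverage scores.
We ask which input makes this method fail most often, and how often it then fails.

Let $d\to\infty$ with $c\geq(1+\eta)d\ln d$ for a fixed $\eta>0$, and let $d/(c\epsilon)\to s<9/40$.
We show that the worst-case failure probability tends to $s-s^2/3$ for sampling without replacement,
and to the smaller value $1-e^{-s}$ for sampling with replacement.
Without replacement, the worst case is attained by a residual supported on three rows
that form an equilateral triangle.
Consequently, success with probability $0.8$ takes exactly
$(1+o(1))\max\{d\ln d,\alpha d/\epsilon\}$ rows,
where $\alpha=(15+\sqrt{165})/6\approx4.64$ without replacement
and $\alpha=1/\ln(5/4)\approx4.48$ with replacement.
Uniform sampling obeys the same laws once the sample size is multiplied by the coherence.
The main tool is a sharp, dimension-free Chebyshev inequality for vector sums
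with Bernoulli or Poisson coefficients.
\end{abstract}

\section{Introduction}

Let $\X\in\RB^{n\times d}$ have rank $d$, and let $\y\in\RB^n$.
The least squares regression (LSR) problem asks for the minimizer $\bet_{\lsr}$ of $\|\y-\X\bet\|^2$.
A sampling method draws a matrix $\S$ that selects and rescales about $c$ rows,
and returns $\tilde\bet_\S=(\S\X)^\dagger\S\y$. We say that it \emph{fails} if
\begin{equation}\label{eq:fail}
\|\y-\X\tilde\bet_\S\|^2\;>\;(1+\epsilon)\,\|\y-\X\bet_{\lsr}\|^2 .
\end{equation}

Wang \cite{wang} judges such a method by its dimension after projection,
the number of rows beyond which failure is unlikely on every input.
For leverage score sampling without replacement, he shows that
$\max\{\OM(d\ln d),400d/\epsilon\}$ rows keep the failure probability at most $0.2$.
For uniform sampling without replacement, he shows that $1000\mu d(\ln d+7)$ rows
attain the factor $2.2$ with probability at least $0.05$, where $\mu$ is the coherence.

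Both proofs control the sampled residual by Markov's inequality,
which ignores how the rows are drawn. This leaves two questions.
\begin{itemize}
\item {\bf The Worst Input.}
Which pair $(\X,\y)$ makes (\ref{eq:fail}) most likely, and what is that probability?
\item {\bf Replacement.}
Is it safer to sample without replacement, as both methods of \cite{wang} do?
\end{itemize}

\subsection{Contributions}

Theorem~\ref{thm:failure} answers both questions for large $d$ and all failure probabilities up to $0.2$.
In terms of $s=d/(c\epsilon)$, or $s=\mu d/(c\epsilon)$ for uniform sampling,
the worst-case failure probability is asymptotically
\[
s-s^2/3\quad\textrm{without replacement,}\qquad 1-e^{-s}\quad\textrm{with replacement.}
\]
So sampling without replacement is strictly less safe.
One might expect the opposite from Hoeffding's comparison theorem \cite{hoeffding},
which favors sampling without replacement for every convex function of a sample sum.

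Theorem~\ref{thm:size} deduces the dimension after projection up to a factor $1+o(1)$,
uniformly in $\epsilon$ and $\mu$.
It is the maximum of a coupon collector term and an accuracy term, and not their sum.

Both results rest on Theorem~\ref{thm:tail}, a non-asymptotic tail inequality which is,
to our knowledge, new.
With Markov's inequality in its place, our argument would give the upper bound $s$,
and the constant $5$ instead of $4.64$ and $4.48$.
Theorem~\ref{thm:tail} closes this gap, identifies worst inputs, and separates the two kinds of sampling.

\section{Preliminaries and Previous Work}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $x_\pm=\max\{\pm x,0\}$.
Let the columns of $\U\in\RB^{n\times d}$ be an orthonormal basis of the range of $\X$,
and let $\u_i\in\RB^d$ be the $i$-th row of $\U$.
The leverage scores are $l_i=\|\u_i\|^2$, and the coherence is $\frac nd\max_il_i$.
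We study four methods.
\begin{itemize}
\item {\bf Leverage Score Sampling without Replacement} \cite{dmm08,wang}.
Row $i$ is kept with probability $\min\{1,cl_i/d\}$, independently of the other rows.
\item {\bf Uniform Sampling without Replacement.}
A uniformly random set of $c\leq n$ rows is kept.
\item {\bf Leverage Score or Uniform Sampling with Replacement.}
We make $c$ independent draws from the distribution $l_i/d$ or $1/n$, respectively.
\end{itemize}
Let $\xi_i$ be the number of times row $i$ is taken, and let $p_i=\EB\xi_i$.
Each sampled row is multiplied by $p_i^{-1/2}$.\footnote{Algorithm 1 of \cite{wang} prints $p_i^{-1}$.
Its analysis follows \cite{dmm08} and uses $p_i^{-1/2}$.}
For the uniform methods we admit all inputs of coherence at most $\mu$, where $\mu\geq1$.
For the leverage score methods we admit all inputs and set $\mu=1$. Put
\[
K=c/(\mu d).
\]
Then $l_i/p_i\leq1/K$ whenever $\xi_i$ is not constant.
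We let $F(c,d,\epsilon)$ be the supremum of the probability of (\ref{eq:fail})
over all $n$ and all admitted $(\X,\y)$.
We let $C(d,\epsilon,\delta)$ be the least integer such that
$F(c,d,\epsilon)\leq\delta$ for all $c\geq C(d,\epsilon,\delta)$.

The closest earlier results are the following.
\begin{itemize}
\item {\bf Row Sampling.}
The arguments of \cite{dmm06,dmm08,dmms,wang} lead to sample sizes of order
$d\log(d/\delta)+d/(\delta\epsilon)$; see \cite{larsen}.
The logarithm is needed because of coupon collection \cite[Section 10]{ekn},
although a dependent sampling rule can avoid it \cite{chenprice}.
Finer bounds hold under boundedness conditions on the residual \cite{hkz}.
\item {\bf Exact Analyses.}
Epperly and Webber \cite{epperly} give the exact mean squared error of Gaussian
and random orthonormal embeddings, and prove that the latter are minimax optimal among oblivious embeddings.
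By rotation invariance, the relative error of these embeddings has the same law
for every nonzero residual. For row sampling the law depends on the input,
and one has to solve an extremal problem.
\item {\bf Markov's Inequality for Independent Sums.}
The conjectures of Samuels \cite{samuels} and Feige \cite{feige} on sums of independent nonnegative
variables were recently proved \cite{fu,ling,nie}.
They apply to the diagonal part of the squared norm of a vector sum, but not to the cross terms.
We do not use them. We do borrow two ideas from that literature:
treating large summands separately \cite{feige},
and bounding the remaining ones by a fourth moment \cite{hzz}.
\end{itemize}

\section{Main Results}

In the first two theorems $c$, $\epsilon$, and $\mu$ may depend on $d$.

\begin{theorem}[Failure Probability]\label{thm:failure}
Fix $\eta>0$ and $0\leq s<9/40$. Suppose that $d\to\infty$, that $c\geq(1+\eta)\mu d\ln d$,
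and that $\mu d/(c\epsilon)\to s$.
Then, for both leverage score sampling and uniform sampling,
\[
F(c,d,\epsilon)\;\longrightarrow\;
\begin{cases}
s-s^2/3&\textrm{without replacement,}\\
1-e^{-s}&\textrm{with replacement.}
\end{cases}
\]
\end{theorem}

\begin{theorem}[Dimension after Projection]\label{thm:size}
Fix $0<\delta\leq0.2$. As $d\to\infty$, uniformly in $\epsilon>0$ and $\mu$,
\[
C(d,\epsilon,\delta)=(1+o(1))\;\mu d\,\max\{\ln d,\;\alpha/\epsilon\},
\]
where
\[
\alpha=\frac{1+\sqrt{1-4\delta/3}}{2\delta}\ \textrm{ without replacement,}\qquad
\alpha=\frac{-1}{\ln(1-\delta)}\ \textrm{ with replacement.}
\]
\end{theorem}

Taking $\delta=0.2$ shows that the asymptotically optimal replacement for the constant $400$
in \cite{wang} is $(15+\sqrt{165})/6$.

\begin{theorem}[Sharp Chebyshev Inequality]\label{thm:tail}
Let $\v_1,\ldots,\v_n\in\RB^d$, and let $\xi_1,\ldots,\xi_n$ be independent with means $p_1,\ldots,p_n$. Put
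\[
\g=\sum_i(\xi_i-p_i)\v_i,\qquad s=\sum_ip_i\|\v_i\|^2,
\]
and assume that $s\leq9/40$.
\begin{enumerate}
\item If all $\xi_i$ are Bernoulli, then $\PB\{\|\g\|\geq1\}\leq s-s^2/3$.
\item If all $\xi_i$ are Poisson, then $\PB\{\|\g\|\geq1\}\leq1-e^{-s}$.
\end{enumerate}
\end{theorem}

Neither bound can be improved.
Let $\f_0,\ldots,\f_h$ be the unit vertices of a regular simplex centered at the origin of $\RB^h$.
For integers $\xi_0,\ldots,\xi_h$ we have
\begin{equation}\label{eq:simplex}
\Big\|\sum_j\xi_j\f_j\Big\|^2=\frac1h\sum_{i<j}(\xi_i-\xi_j)^2\;\geq\;1
\qquad\textrm{unless all $\xi_j$ are equal.}
\end{equation}
Take $\v_j=\f_j$ and $p_j=p=s/(h+1)$.
For Bernoulli variables and $h=2$, the $\xi_j$ are not all equal with probability $3p(1-p)=s-s^2/3$.
For Poisson variables this probability is at least $1-e^{-s}-p^{h+1}$,
which tends to $1-e^{-s}$ as $h\to\infty$.

The limit $9/40$ is large enough to cover $\delta=0.2$, and we do not determine the worst case beyond it.
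Some restriction is needed in the Bernoulli case: at $s=1$ the tetrahedron gives $87/128>2/3$.

\section{Proof}

Section~\ref{sec:lemmas} reduces the regression error to a sum of independent vectors.
Sections~\ref{sec:failure} and \ref{sec:size} derive Theorems~\ref{thm:failure} and \ref{thm:size}
from Theorem~\ref{thm:tail}.
Section~\ref{sec:tail} proves Theorem~\ref{thm:tail} and can be read on its own.

\subsection{Key Lemmas}\label{sec:lemmas}

Let $\r$ be the residual $\y-\X\bet_{\lsr}$ scaled to unit length, or $\r=\0$ if the residual vanishes.
Since $\sum_ir_i\u_i=\0$, we may write
\[
\A=\sum_i\frac{\xi_i}{p_i}\u_i\u_i^T,\qquad
\g=\sum_i\frac{\xi_i}{p_i}r_i\u_i=\sum_i(\xi_i-p_i)\frac{r_i\u_i}{p_i},
\]
where rows with $l_i=0$ are omitted.
The normal equations and the Pythagorean theorem give the following standard identity.

\begin{lemma}[see the proof of Lemma 1 of \cite{dmms}]\label{lem:det}
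If $\A$ is invertible, then
$\|\y-\X\tilde\bet_\S\|^2=(1+\|\A^{-1}\g\|^2)\,\|\y-\X\bet_{\lsr}\|^2$.
\end{lemma}

\begin{lemma}[Theorem 1.1 of \cite{tropp12}, Theorem 2.2 of \cite{tropp11}]\label{lem:chernoff}
Let $\W$ be a sum of positive semidefinite $d\times d$ matrices of norm at most $R$,
which are either independent or drawn uniformly without replacement from a finite family.
Let $\zeta_{\min}$ and $\zeta_{\max}$ be the extreme eigenvalues of $\EB\W$.
For $0<\theta<1$ and $\tau>\zeta_{\max}$,
\[
\PB\{\lambda_{\min}(\W)\leq\theta\zeta_{\min}\}\leq d\Big[\frac{e^{\theta-1}}{\theta^\theta}\Big]^{\zeta_{\min}/R},
\qquad
\PB\{\|\W\|\geq\tau\}\leq d\Big[\frac{e\,\zeta_{\max}}{\tau}\Big]^{\tau/R}.
\]
\end{lemma}

The next lemma is a form of the first order expansion used in \cite{ma} that holds uniformly over inputs.
The coupling in its last step is due to H\'ajek \cite{hajek}.

\begin{lemma}[Linearization]\label{lem:linear}
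Take any of the four methods and any sequence of admitted inputs with $d\to\infty$ and $K\geq(1+\eta)\ln d$.
Then $\A$ is invertible with probability tending to $1$.
Moreover, the sample can be coupled with independent variables $\xi_i'$ of means $p_i$ so that
\[
\sqrt K\,\|\A^{-1}\g-\g'\|\to0\ \textrm{ in probability,}\qquad
\textrm{where }\ \g'=\sum_i(\xi_i'-p_i)\frac{r_i\u_i}{p_i}.
\]
The $\xi_i'$ are Bernoulli for sampling without replacement and Poisson for sampling with replacement.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that the rows are kept independently, or drawn independently with replacement.
Then $\A-\I=\sum_k\Z_k$ and $\g=\sum_k\g_k$, where the pairs $(\Z_k,\g_k)$ are independent and centered.
From $l_i/p_i\leq1/K$ we get
\[
\|\Z_k\|\leq1/K,\qquad\sum_k\EB\Z_k^2\preceq\I/K,\qquad\sum_k\EB\|\g_k\|^2\leq1/K .
\]
The Cauchy--Schwarz inequality gives $\|\sum_k\EB\Z_k\g_k\|\leq1/K$.
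Orthogonality of centered terms gives
\begin{gather*}
\EB\Big\|\sum_k(\Z_k\g_k-\EB\Z_k\g_k)\Big\|^2\leq\sum_k\EB\|\Z_k\g_k\|^2\leq K^{-3},\\
\EB\Big\|\sum_{j\neq k}\Z_j\g_k\Big\|^2=\sum_{j<k}\EB\|\Z_j\g_k+\Z_k\g_j\|^2\leq2K^{-2}.
\end{gather*}
Hence $\EB\|(\A-\I)\g\|\leq4/K$.

Fix $\theta>0$ so small that $(1+\eta)(1-\theta+\theta\ln\theta)>1$.
We apply Lemma~\ref{lem:chernoff} with $R=1/K$,
after cutting any deterministic summands into pieces of norm at most $R$.
It shows that $\lambda_{\min}(\A)>\theta$ with probability tending to $1$.
Since $\A^{-1}\g-\g=\A^{-1}(\I-\A)\g$, we get $\sqrt K\|\A^{-1}\g-\g\|\to0$ in probability.
For leverage score sampling without replacement we are done, with $\g'=\g$.

\emph{Step 2.} For sampling with replacement, extend the draws to an infinite sequence.
Let $\xi_i'$ count row $i$ among the first $N$ draws, where $N$ is an independent Poisson variable of mean $c$.
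These counts are independent Poisson variables.
Each draw contributes a centered vector of second moment at most $1/(cK)$, so
\begin{equation}\label{eq:couple}
\EB\|\g-\g'\|^2\leq\frac{\EB|N-c|}{cK}\leq\frac1{K\sqrt c}.
\end{equation}
Together with Step 1 this proves the claim.

\emph{Step 3.} For uniform sampling without replacement, let the sample be the first $c$ rows in a random order.
Form $\xi_i'$, $\A'$, and $\g'$ from the first $N$ rows, where $N$ is an independent
binomial variable with parameters $n$ and $c/n$.
The $\xi_i'$ are independent Bernoulli variables, so Step 1 applies to $(\A',\g')$.

Given $N$, the differences $\g-\g'$ and $\A-\A'$ are, up to sign, sums over a uniform set of $|N-c|$ rows.
Since $\sum_ir_i\u_i=\0$, the cross terms in $\EB\|\g-\g'\|^2$ are nonpositive, and (\ref{eq:couple}) holds again.
With probability tending to $1$ we have $|N-c|\leq c^{3/4}$.
For such $N$ and fixed $\tau>0$, Lemma~\ref{lem:chernoff} and $K\geq\ln d$ give
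\[
\PB\{\|\A-\A'\|\geq\tau\mid N\}\leq d\,(ec^{-1/4}/\tau)^{\tau K}\to0 .
\]
In particular $\lambda_{\min}(\A)>\theta/2$ with probability tending to $1$.
The claim follows from $\EB\|\g'\|^2\leq1/K$ and the identity
\[
\A^{-1}\g-\A'^{-1}\g'=\A^{-1}(\g-\g')+\A^{-1}(\A'-\A)\A'^{-1}\g' .
\]
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:failure}}\label{sec:failure}

\begin{proof}
For the upper bound, take any sequence of admitted inputs, and fix $s'\in(s,9/40]$.
We have $K\epsilon\to1/s>1/s'$, where $1/0=\infty$.
By Lemmas~\ref{lem:det} and \ref{lem:linear}, the failure probability is at most
$\PB\{Ks'\|\g'\|^2\geq1\}+o(1)$.
Apply Theorem~\ref{thm:tail} to the vectors $\v_i=\sqrt{Ks'}\,r_i\u_i/p_i$,
omitting the rows for which $\xi_i'$ is constant. They satisfy
\[
\sum_ip_i\|\v_i\|^2=Ks'\sum_ir_i^2\,l_i/p_i\leq s'.
\]
So $\limsup F$ is at most $s'-s'^2/3$ or $1-e^{-s'}$, respectively. Now let $s'\downarrow s$.

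For the lower bound we may assume $s>0$. Fix $s'\in(0,s)$ and $h\geq2$, and put $p=s'/(h+1)$.
As $K\to\infty$, we can choose multiples $k$ of $h+1$ with $K/k\to p$.
Place the simplex $\f_0,\ldots,\f_h$ in the first $h$ coordinates of $\RB^d$.
Let the rows of $\X$ consist of
\begin{itemize}
\item $hk/(h+1)$ copies of $\f_j/\sqrt k$, for each $j=0,\ldots,h$;
\item $k$ copies of the scaled coordinate vector $\e_j/\sqrt k$, for each $j=h+1,\ldots,d$;
\item enough zero rows to make $n=\lfloor\mu dk\rfloor$.
\end{itemize}
Then $\X^T\X=\I$, every nonzero row has leverage score $1/k$, and the coherence is at most $\mu$.
Under each method the nonzero rows share a value $p_i=\bar p$, and $\bar p\to p$.

Let $\y$ equal $(h+1)^{-1/2}$ on one copy of each $\f_j/\sqrt k$ and vanish elsewhere.
Then $\X^T\y=\0$, so $\r=\y$. Numbering these $h+1$ rows by $j$, we obtain
\[
K\|\g'\|^2=\frac{K}{k\bar p^2(h+1)}\,\Big\|\sum_{j=0}^h\xi_j'\f_j\Big\|^2 .
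\]
The fraction tends to $1/s'$, while $K\epsilon\to1/s<1/s'$.
By (\ref{eq:simplex}) and Lemmas~\ref{lem:det} and \ref{lem:linear},
the failure probability is at least the probability that $\xi_0',\ldots,\xi_h'$ are not all equal, minus $o(1)$.
Without replacement we take $h=2$ and get $\liminf F\geq s'-s'^2/3$.
With replacement we get $\liminf F\geq1-e^{-s'}-p^{h+1}$ for every $h$, and we let $h\to\infty$.
Finally let $s'\uparrow s$.
\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:size}}\label{sec:size}

\begin{proof}
The limit in Theorem~\ref{thm:failure} is strictly increasing in $s$ and equals $\delta$ at $s=1/\alpha$.
Also $1/\alpha\leq\ln(5/4)<9/40$. Fix a small $\eta>0$.

Any sequence of parameters with $d\to\infty$ and $K\geq(1+\eta)\max\{\ln d,\alpha/\epsilon\}$
has a subsequence along which $1/(K\epsilon)\to s<1/\alpha$.
By Theorem~\ref{thm:failure}, it follows that $F<\delta$ for all such $K$, $\epsilon$, and $\mu$ once $d$ is large.
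This is the upper bound.

Next let $c=\lfloor(1-\eta)\mu d\ln d\rfloor$.
Let $\X$ consist of $k$ copies of $\I_d$, padded with zero rows to $n=\lfloor\mu dk\rfloor$, and let $\y=\X\1$.
The method fails whenever some coordinate is never sampled.
In the limit $k\to\infty$, each coordinate is missed with probability $e^{-K}$ or $(1-\frac1{\mu d})^c$,
depending on the method, and these events have nonpositive pairwise correlations.
The number of missed coordinates therefore has mean at least $d^{\eta-o(1)}$ and variance at most its mean.
So $F\to1$, and $C>(1-\eta)\mu d\ln d$ for large $d$.

This is the lower bound, up to a factor $1-\OM(\eta)$, unless $(1-\eta)\alpha/\epsilon\geq(1+2\eta)\ln d$.
In that case take $c=\lfloor(1-\eta)\mu d\alpha/\epsilon\rfloor$.
Theorem~\ref{thm:failure} applies with $s=1/((1-\eta)\alpha)$ and gives $F>\delta$ for large $d$.
Hence $C>(1-\eta)\mu d\alpha/\epsilon$. Since $\eta$ is arbitrary, the theorem follows.
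\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail}}\label{sec:tail}

Both bounds increase with $s$ on $[0,9/40]$.
In the Bernoulli case we may assume $p_i\leq1/2$, because replacing $(\xi_i,p_i,\v_i)$ by
$(1-\xi_i,1-p_i,-\v_i)$ when $p_i>1/2$ preserves $\g$ and does not increase $s$.
We discard terms with $p_i=0$ and assume $s>0$.

The slack in Chebyshev's inequality is measured by the function
\[
\Gamma(\x)=\|\x\|^2-\1\{\|\x\|\geq1\},
\qquad\textrm{since}\qquad
\PB\{\|\g\|\geq1\}=\EB\|\g\|^2-\EB\Gamma(\g).
\]
Note that $\Gamma(\x)\geq\max\{0,\ \|\x\|^2-1,\ \|\x\|^2-\|\x\|^4\}$.
We choose a set $B$ of large terms, and collect slack from the outcomes in which
zero, one, or two of them occur.
Centering the large terms shifts the rest of the sum,
so we choose $B$ by a variational rule that takes this shift into account.

\begin{lemma}[Splitting]\label{lem:split}
After possibly writing each Poisson variable as a sum of two independent ones,
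there is a set $B$ of indices with the following property.
Put $\lambda=\sum_{i\in B}p_i$ and $\m=\sum_{i\in B}p_i\v_i$. Then
\begin{align}
\|\v_i\|^2-4\langle\v_i,\m\rangle&\geq\lambda&&\textrm{for }i\in B,\label{eq:big}\\
\|\v_j\|^2-4\langle\v_j,\m\rangle&\leq\lambda&&\textrm{for }j\notin B\textrm{ (Poisson case)},\label{eq:smallP}\\
(1-4p_j)\|\v_j\|^2-4\langle\v_j,\m\rangle&\leq\lambda+p_j&&\textrm{for }j\notin B\textrm{ (Bernoulli case)}.\label{eq:smallB}
\end{align}
\end{lemma}

\begin{proof}
Let $k_{ij}=1+4\langle\v_i,\v_j\rangle$. In the Bernoulli case let $B$ maximize
\[
\sum_{i\in B}p_i\|\v_i\|^2-\sum_{i,j\in B,\ i\leq j}p_ip_jk_{ij}.
\]
Removing $i\in B$ does not increase this quantity, which gives (\ref{eq:big}).
Neither does adding $j\notin B$, which gives (\ref{eq:smallB}).

In the Poisson case maximize $\sum_i\tau_i\|\v_i\|^2-\frac12\sum_{i,j}\tau_i\tau_jk_{ij}$ over $0\leq\tau_i\leq p_i$.
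Split $\xi_i$ into independent Poisson parts of means $\tau_i$ and $p_i-\tau_i$,
put the first part in $B$, and discard parts of mean zero.
The first order conditions are (\ref{eq:big}) and (\ref{eq:smallP}).
\qed
\end{proof}

From now on, sums over $i$ range over $B$. Define
\begin{gather*}
\w=\sum_{j\notin B}(\xi_j-p_j)\v_j,\qquad a=\EB\|\w\|^2,\qquad b=\sum_ip_i\|\v_i\|^2,\qquad t=a+b,\\
M=\|\m\|^2,\qquad\gamma_i=1-\|\v_i-\m\|^2,\qquad D_\pm=\sum_ip_i(\gamma_i)_\pm,\qquad\Delta=\lambda-t .
\end{gather*}
In the Poisson case $t=s$. In the Bernoulli case $s-t=\sum_{j\notin B}p_j^2\|\v_j\|^2\geq0$.

Multiplying (\ref{eq:big}) by $p_i$ and summing gives
\begin{equation}\label{eq:budget}
\lambda^2+4M\leq b\leq0.225,\qquad\textrm{so}\qquad\lambda<0.475,\quad M<0.06 .
\end{equation}
Inequality (\ref{eq:big}) also says that $\|\v_i-2\m\|^2\geq\lambda+4M$.
By the triangle and Cauchy--Schwarz inequalities,
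\begin{equation}\label{eq:long}
\|\v_i-\m\|\geq\sqrt{\lambda+4M}-\sqrt M\geq\tfrac12\sqrt{3\lambda}\qquad(i\in B).
\end{equation}
Finally, expanding $\gamma_i$ gives
\begin{equation}\label{eq:D}
D_+-D_-=\lambda-b+(2-\lambda)M,
\end{equation}
and therefore
\begin{equation}\label{eq:D2}
D_+\geq a+\Delta,\qquad b-\lambda\leq D_-+2M .
\end{equation}

The slack from outcomes with zero or one large term is recorded by
\[
G_0=\EB\Gamma(\w-\m)+0.85(s-t),\quad G_1=\sum_ip_i\,\EB\Gamma(\w+\v_i-\m),\quad G=G_0+G_1 .
\]
All three quantities are nonnegative.

\begin{lemma}[At Most One Large Term]\label{lem:G}
We have $G_1\geq D_-$, and
\begin{align}
G_0&\geq a(0.997-3a-\lambda)+M(1-6a-M),\label{eq:G0}\\
G&\geq a\big(0.997-3a-\tfrac32\lambda-\tfrac94\lambda^2\big)+\tfrac34\lambda D_++D_-+M(1-6a-M).\label{eq:G}
\end{align}
\end{lemma}

\begin{proof}
Let $\kappa_{2,j},\kappa_{3,j},\kappa_{4,j}$ be the cumulants of $\xi_j$. Then
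\begin{align*}
\EB\|\w\|^4&=a^2+2\|\EB\w\w^T\|_F^2+\sum_{j\notin B}\kappa_{4,j}\|\v_j\|^4,\\
\EB\|\w\|^2\langle\w,\m\rangle&=\sum_{j\notin B}\kappa_{3,j}\|\v_j\|^2\langle\v_j,\m\rangle .
\end{align*}
Using $\|\EB\w\w^T\|_F\leq a$ and $\EB\langle\w,\m\rangle^2\leq aM$, we obtain
\[
\EB\|\w-\m\|^4\leq3a^2+6aM+M^2+\sum_{j\notin B}\kappa_{2,j}\|\v_j\|^2\,T_j,
\]
where $T_j=\big(\kappa_{4,j}\|\v_j\|^2-4\kappa_{3,j}\langle\v_j,\m\rangle\big)/\kappa_{2,j}$.
In the Poisson case all cumulants equal $p_j$, so $T_j\leq\lambda$ by (\ref{eq:smallP}).
In the Bernoulli case, (\ref{eq:smallB}) and $1-6p+6p^2\leq(1-2p)(1-4p)$ give
\begin{align*}
T_j&=(1-6p_j+6p_j^2)\|\v_j\|^2-4(1-2p_j)\langle\v_j,\m\rangle\\
&\leq(1-2p_j)(\lambda+p_j)\;\leq\;\lambda+0.85p_j+0.003 .
\end{align*}
In both cases the last sum over $j$ is at most $(\lambda+0.003)a+0.85(s-t)$.
Now (\ref{eq:G0}) follows from $\Gamma(\x)\geq\|\x\|^2-\|\x\|^4$.

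If $\gamma_i<0$, then $\EB\Gamma(\w+\v_i-\m)\geq a-\gamma_i\geq|\gamma_i|$. This proves $G_1\geq D_-$.

If $\gamma_i\geq0$, we use a shifted quadratic, as in Cantelli's inequality and in \cite{marshall}.
Put $k=\frac12\sqrt{3\lambda}$ and write $\v_i-\m=\ell\e$ with $\|\e\|=1$.
By (\ref{eq:long}), $k\leq\ell\leq1$.
If $\|\x\|\geq1$ then $\|(1+k)\x-k\e\|\geq1$,
so $\Gamma(\x)\geq\|\x\|^2-\|(1+k)\x-k\e\|^2$ for all $\x$. Hence
\begin{align*}
\EB\Gamma(\w+\v_i-\m)&\geq k(1-\ell)\big(2\ell-k(1-\ell)\big)-k(k+2)a\\
&\geq k^2(1-\ell^2)-k(k+2)a\;\geq\;\tfrac34\lambda\gamma_i-\big(\tfrac12+\tfrac94\lambda\big)a .
\end{align*}
The last step uses $2k=\sqrt{3\lambda}\leq(1+3\lambda)/2$.
Summing over $i$ gives $G_1\geq\frac34\lambda D_++D_--(\frac12+\frac94\lambda)\lambda a$,
and adding (\ref{eq:G0}) gives (\ref{eq:G}).
\qed
\end{proof}

When the small terms carry a large share of the variance, $G_0$ alone is enough.

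\begin{lemma}[Small Terms with Large Total Variance]\label{lem:largea}
If $a\geq t/3$, then $(1-\lambda)G_0\geq t^2/3$.
If $a\geq4t/9$, then $e^{-\lambda}G_0\geq t-1+e^{-t}$.
\end{lemma}

\begin{proof}
Let $\rho=\sqrt b$. By (\ref{eq:budget}) we have $\lambda\leq\rho<1/2$
and $\rho-\lambda\geq\rho^2-\lambda^2\geq4M$. So (\ref{eq:G0}) gives
\[
G_0\geq aH,\qquad\textrm{where}\quad H=0.997-3a-\rho=0.997-3t-\tfrac1{12}+3\big(\rho-\tfrac16\big)^2 .
\]
Note that $H>0.2386$.
It suffices to prove the two claims with $\rho$ in place of $\lambda$ and $aH$ in place of $G_0$.
Divide them by $t$, and scale $a$ and $b$ up by a common factor until $t=9/40$.
The left sides decrease and the right sides increase. So we may assume $t=9/40$. Then
\[
t^2/3<0.017,\qquad t-1+e^{-t}<0.0236,\qquad a=0.225-\rho^2 .
\]

If $\rho\leq0.3$, then $aH>0.135\cdot0.2386>0.0322$.
Both claims follow, since $1-\rho\geq0.7$ and $e^{-\rho}>0.74$.

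For $\rho\geq0.3$ we use $dH/d\rho=6(\rho-\frac16)\leq4H$, which gives
\[
\frac{d(aH)}{d\rho}\leq(4a-2\rho)H\leq(0.54-0.6)H<0 .
\]
So only the largest allowed value of $\rho$ needs checking.
In the first claim it is $\rho^2=0.15$, where $(1-\rho)aH>0.0176$.
In the second claim it is $\rho^2=0.125$, where $e^{-\rho}aH>0.024$.
\qed
\end{proof}

\subsubsection{The Poisson Case.}
Here $t=s=\EB\|\g\|^2$. No large term occurs with probability $e^{-\lambda}$,
so $\EB\Gamma(\g)\geq e^{-\lambda}G_0$.
If $a\geq4t/9$, Lemma~\ref{lem:largea} finishes the proof.

Assume $a<4t/9$. Then $a<0.1$ and $1-6a-M\geq0.34$.
We keep the outcomes with $\sum_i\xi_i\leq1$,
and use (\ref{eq:D}) together with $\1\{\|\x\|<1\}=1-\|\x\|^2+\Gamma(\x)$. This gives
\begin{align*}
\PB\{\|\g\|<1\}&\geq e^{-\lambda}\big[(1-a-M)+(D_+-D_--\lambda a)+G\big]\\
&=e^{-\lambda}\big[1+\Delta+(1-\lambda)M-\lambda a+G\big].
\end{align*}
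Since $e^{-t}=e^{-\lambda}e^\Delta$, it remains to show that
\begin{equation}\label{eq:goalP}
G-\lambda a\geq e^\Delta-1-\Delta .
\end{equation}

Suppose $\Delta\leq0$. By (\ref{eq:D2}), the right side of (\ref{eq:goalP}) is at most
\[
\Delta^2/2\leq\tfrac t2|\Delta|\leq\tfrac t2(a+D_-+2M).
\]
By (\ref{eq:G0}), $G_1\geq D_-$, and $\lambda\leq0.225$,
the left side is at least $0.247a+D_-+0.34M$. So (\ref{eq:goalP}) holds.

Suppose $\Delta>0$. As $\Delta<1$, the right side of (\ref{eq:goalP}) is at most $\frac34\Delta^2$.
By (\ref{eq:G}) and (\ref{eq:D2}),
\begin{align*}
G-\lambda a-\tfrac34\Delta^2
&\geq a\big(0.997-3a-\tfrac74\lambda-\tfrac94\lambda^2\big)+\tfrac34t\Delta\\
&\geq a\big(0.997-\tfrac34a-\tfrac{63}{16}t-\tfrac1{16}\lambda\big)\\
&\geq a\,(0.997-0.075-0.886-0.030)\;\geq\;0 .
\end{align*}
The second line uses $\frac34t\Delta\geq\frac{27}{16}a(\lambda-t)$ and $\lambda^2\leq t-a$.
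This proves part 2.

\subsubsection{The Bernoulli Case.}
Put
\[
V=\sum_ip_i^2\|\v_i\|^2,\qquad G_2=\sum_{i,j\in B,\ i<j}p_ip_j\,\EB\Gamma(\w+\v_i+\v_j-\m).
\]
Then $\EB\|\g\|^2=t-V$.
For $J\subseteq B$, the set $\{i\in B:\xi_i=1\}$ equals $J$ with probability at least $(1-\lambda)\prod_{i\in J}p_i$.
Keeping the sets with $|J|\leq2$, we get
\[
\PB\{\|\g\|\geq1\}\leq t+0.85(s-t)-\big[V+(1-\lambda)(G+G_2)\big].
\]
The function $x-x^2/3$ has slope at least $0.85$ on $[0,9/40]$. So it suffices to show that
\begin{equation}\label{eq:goalB}
V+(1-\lambda)(G+G_2)\geq t^2/3 .
\end{equation}
The coefficient $1/3$ comes from the next lemma, which is an equality for the triangle.
Put $q=b/3\leq0.075$ and $\omega=\frac23(1+q)$, so that $\frac23\leq\omega\leq0.7$.

\begin{lemma}[Two Large Terms]\label{lem:pairs}
$V+\omega G_2\geq\frac13\lambda b-\frac12\omega\lambda(D_++D_-)$.
\end{lemma}

\begin{proof}
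Write $\nu_i=\|\v_i\|$. For $i\in B$, expanding the square gives
\begin{align*}
R_i&:=\sum_{j\in B\setminus\{i\}}p_j\big(\|\v_i+\v_j-\m\|^2-1\big)\\
&\phantom{:}=3(q-p_i\nu_i^2)+2(1+p_i)\langle\v_i,\m\rangle-2M-(\lambda-p_i)\gamma_i .
\end{align*}
Let $\tau_i=p_i/(1+p_i)$. Since $\Gamma(\x)\geq(\|\x\|^2-1)_+$ and $\w$ is centered,
\[
G_2\geq\tfrac12\sum_ip_i(R_i)_+\geq\tfrac12\sum_i\tau_iR_i .
\]
With these weights the inner products sum to $\sum_ip_i\langle\v_i,\m\rangle=M$. Therefore
\begin{align*}
V+\omega G_2\;\geq\;&\sum_i\big[p_i^2\nu_i^2+(1+q)\tau_i(q-p_i\nu_i^2)\big]\\
&+\omega(1-\lambda)M-\tfrac\omega2\sum_i\tau_i(\lambda-p_i)|\gamma_i| .
\end{align*}
The $i$-th bracket equals $p_iq+\tau_i(p_i-q)(p_i\nu_i^2-q)$. Moreover,
\[
(p_i-q)(p_i\nu_i^2-q)=(p_i\nu_i-q)^2-p_iq(1-\nu_i)^2\geq-2p_iq\,(|\gamma_i|+M),
\]
because $(1-\nu_i)^2\leq2(1-\|\v_i-\m\|)^2+2M\leq2|\gamma_i|+2M$. It follows that
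\[
V+\omega G_2\geq\lambda q+\big[\omega(1-\lambda)-2q\lambda^2\big]M
-\sum_i\tau_i\big[2qp_i+\tfrac\omega2(\lambda-p_i)\big]|\gamma_i| .
\]
The coefficient of $M$ is positive.
Since $2q\leq\omega/2$ and $\tau_i\leq p_i$, the last sum is at most $\frac12\omega\lambda(D_++D_-)$.
\qed
\end{proof}

We now prove (\ref{eq:goalB}). If $a\geq t/3$, it follows from Lemma~\ref{lem:largea}.
Assume $a<t/3$. Then $a<0.075$ and $1-6a-M\geq0.49$.
Put $W=V+\omega(G+G_2)$. Since $V$, $G$, and $G_2$ are nonnegative,
the left side of (\ref{eq:goalB}) is at least $\min\{1,(1-\lambda)/\omega\}\,W$.
By (\ref{eq:G}) and Lemma~\ref{lem:pairs},
\begin{equation}\label{eq:W}
W\geq\tfrac13\lambda b+\omega\Big[a\big(0.997-3a-\tfrac32\lambda-\tfrac94\lambda^2\big)
+\tfrac14\lambda D_++\tfrac34D_-+0.49M\Big].
\end{equation}

\emph{Case 1: $\lambda\leq t$.}
The factor multiplying $a$ inside the bracket is at least $0.32>t$.
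By (\ref{eq:D2}), $\frac13\lambda b\geq\frac13b^2-q(D_-+2M)$,
and this loss is covered by the last two terms of (\ref{eq:W}). Thus
\[
W\geq\tfrac13b^2+\tfrac23ta=\tfrac13(t^2+a^2).
\]
Since $1-\lambda\geq\omega$, inequality (\ref{eq:goalB}) follows.

\emph{Case 2: $t<\lambda<\frac32t$.}
By (\ref{eq:D2}) and $\lambda>3a$, we have $\frac14\lambda D_+\geq\frac14\lambda a+\frac34a\Delta$.
Also $\frac13\lambda b\geq\frac13\lambda t-\frac12\omega\lambda a$. So (\ref{eq:W}) gives
\[
W\geq\tfrac13\lambda t+\omega a\big(0.997-3a-\lambda-\tfrac94\lambda^2-\tfrac34t\big)\geq\tfrac13\lambda t,
\]
because $0.997-0.225-0.3375-0.2563-0.1688>0$.
Now $\lambda>t$ and $\lambda(1-\lambda)\geq t(1-t)\geq\omega t$.
Hence $\min\{1,(1-\lambda)/\omega\}\,\lambda\geq t$, and (\ref{eq:goalB}) follows.

\emph{Case 3: $\lambda\geq\frac32t$.}
By (\ref{eq:G}) and (\ref{eq:D2}),
\[
G\geq a\big(0.997-3a-\tfrac34\lambda-\tfrac94\lambda^2\big)+\tfrac34\lambda\Delta .
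\]
Since $a\leq t-\lambda^2$, the factor multiplying $a$ is at least $0.997-3t-\frac34\lambda(1-\lambda)>0$.
Using $\Delta\geq t/2$ and $\frac32t\leq\lambda<\frac12$, we conclude that
\[
(1-\lambda)G\geq\tfrac38\lambda(1-\lambda)\,t\geq\tfrac9{16}\big(1-\tfrac32t\big)t^2\geq t^2/3 .
\]
This proves (\ref{eq:goalB}) in all cases, and completes the proof of Theorem~\ref{thm:tail}.
\qed

\end{document}
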